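# A One-Lemma Proof for Online Outlier-Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online outlier-robust principal component analysis (ORPCA), each arriving point must at once be embedded in low dimension or marked as an outlier. Zhu & Shen (2022) showed that this can be done while losing only logarithmic factors in the error, the dimension and the number of marked points. We give a short, self-contained proof of their theorem. Our algorithm tosses one coin per point. Its analysis is a single expectation, which is bounded by the sum of the principal minors of a Gram matrix and controls all three quantities together. The same bound also proves their two-pass theorem, with a smaller dimension and fewer marked points.

## 1. Introduction

Principal Component Analysis (PCA) approximates a data set by a subspace of small dimension. If the data are clean and available in full, the singular value decomposition gives the best subspace. We consider data that arrive one point at a time and contain arbitrary corrupted points.

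**Robust PCA.** A single long outlier can determine the leading singular vector. Batch remedies include convex relaxation (Xu et al., 2012) and thresholding (Cherapanamjeri et al., 2017). Both need the whole data matrix.

**Online PCA.** Boutsidis et al. (2015) computed embeddings online with an additive error. Bhaskara et al. (2019a) obtained multiplicative guarantees by sampling according to residual norms, in the spirit of online facility location (Meyerson, 2001). Their analysis cuts the stream into phases, shows that each phase succeeds with constant probability, and counts the successes by a geometric lemma. Cohen et al. (2020) and Braverman et al. (2020) developed online sampling by ridge leverage scores. These works do not treat outliers.

**Online Robust PCA.** Feng et al. (2013) gave asymptotic guarantees for contaminated streams, starting from a good initial estimate. Zhu & Shen (2022) gave the finite-sample theorem studied here, and theirs is the only earlier proof of it that we know. It extends the phase analysis to three kinds of phases, further divided by whether inliers or outliers dominate. It uses randomly signed sums of points, two Paley–Zygmund estimates, the geometric lemma and a time-uniform Chernoff bound. We replace all of this by one lemma, whose proof needs two textbook determinant identities.

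### 1.1. Main results

The input is a fixed matrix $A\in\mathbb R^{d\times n}$ with columns $A_1,\dots,A_n$, and the target rank is $k\ge1$. The model is that of Zhu & Shen (2022).

**Assumption 1.** The columns are revealed in order, and each is seen once.

**Assumption 2.** At most $z$ columns are outliers, with arbitrary values and positions. The others are inliers. They have an unknown index set $\mathcal I$ and form the matrix $A_{\rm in}$.

On receiving $A_i$, an algorithm either puts $i$ in the marked set $M$ or outputs $Y_i\in\mathbb R^r$. Its error is

$$
\mathrm{err}=\min_{\Phi\in\mathbb R^{d\times r},\ \Phi^T\Phi=I}\ \sum_{i\in\mathcal I\setminus M}\|A_i-\Phi Y_i\|^2 .
$$

Let $\mathrm{OPT}_k=\|A_{\rm in}-\mathrm{SVD}_k(A_{\rm in})\|_F^2$ be the best rank-$k$ error of the inliers. For $\xi>0$ and $\delta\in(0,1)$, put

$$
L=\log\Big(e+\frac{\|A_{\rm in}\|_F^2}{\xi}\Big),\qquad B=4kL+\log\frac1\delta .
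$$

The summand $e$ makes explicit the usual convention that logarithmic factors are at least one.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\xi\ge\mathrm{OPT}_k$. There is an online algorithm that, given $k$, $z$ and $\xi$, satisfies with probability at least $1-\delta$*

$$
\mathrm{err}\le \frac{e\,\xi B}{k},\qquad r\le B,\qquad |M|\le z+\frac{zB}{k}.
$$

*It uses $O(d(r+1))\le O(d^2)$ operations per point.*

For constant $\delta$, the bounds are $O(\xi L)$, $O(kL)$ and $O(zL)$. This proves the main theorem of Zhu & Shen (2022, Theorem 1), which asks for $O(\xi L)$, $O(kL^2)$ and $O(zL^2)$. It also attains the sharper bounds of their Theorem 5, with the same dependence on $\delta$. Their main theorem asserts that an algorithm exists, and we prove it with a simpler algorithm than theirs.

Other parameters in the same algorithm bring the error close to the optimum.

**Theorem 2.** *In the setting of Theorem 1, let $\epsilon,\eta\in(0,1]$. There is a one-pass algorithm that, given also $L$, $\epsilon$, $\eta$ and $\delta$, satisfies with probability at least $1-\delta$*

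$$
\mathrm{err}\le\mathrm{OPT}_k+\epsilon\xi,\qquad
r\le\frac{16}{\epsilon\eta}\Big(kL+k\log\frac2\epsilon+\log\frac2\delta\Big),\qquad
|M|\le(1+\eta)z .
$$

*If two passes are allowed, $L$ need not be given, at the price of $z$ more marked points.*

With $\eta=1$, this implies Theorem 2 of Zhu & Shen (2022), which has the same error and dimension $O(kL^4/\epsilon^2)$. They also discuss how to drop the hypothesis $\xi\ge\mathrm{OPT}_k$. Theorem 3 in Section 2.3 recovers that extension.

*Table 1. Guarantees for $\xi\ge\mathrm{OPT}_k$ and constant $\delta$. The last row takes $\eta=1$. The algorithms in the last two rows use $L$ to set their parameters.*

| Work | Passes | Error | Dimension | Marked points |
|---|---|---|---|---|
| Zhu & Shen, Theorem 1 | 1 | $O(\xi L)$ | $O(kL^2)$ | $O(zL^2)$ |
| Zhu & Shen, Theorem 5 | 1 | $O(\xi L)$ | $O(kL)$ | $O(zL)$ |
| This work, Theorem 1 | 1 | $O(\xi L)$ | $O(kL)$ | $O(zL)$ |
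| Zhu & Shen, Theorem 2 | 2 | $\mathrm{OPT}_k+\epsilon\xi$ | $O(kL^4/\epsilon^2)$ | $O(zL^2)$ |
| This work, Theorem 2 | 1 | $\mathrm{OPT}_k+\epsilon\xi$ | $O(\frac k\epsilon(L+\log\frac1\epsilon))$ | $2z$ |

### 1.2. Overview of main techniques

**1) Capped residual sampling.** We select a point with probability proportional to its squared distance from the current subspace, up to a cap. Residual sampling comes from Bhaskara et al. (2019a). The cap corresponds to the threshold $\xi/z$ of Zhu & Shen (2022), and related rules appear in robust clustering (Bhaskara et al., 2019b; Bhaskara & Ruwanpathirana, 2020). We update the subspace immediately after each selection, so there are no phases.

**2) Selected points give a determinant.** The selection probabilities along a run multiply to at most a scaled Gram determinant. This observation goes back to Deshpande & Vempala (2006). Epperly (2026) and Divan & Gilles (2026) sum such determinants over all runs to analyze offline randomly pivoted Cholesky. Sun et al. (2012) sum Gram determinants to bound the output size of an online threshold rule on i.i.d. data. Our estimate of the determinant treats large and small singular values separately, as does the geometric lemma of Bhaskara et al. (2019a).

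**3) Rejected points pay for their own error.** Rejecting a point whose selection probability is $p$ costs at most $p$, in suitable units, and happens with probability $1-p$. In the exponential moment of the cost, this point contributes the factor $(1-p)e^p\le1$, which can be dropped. The determinant that bounds the dimension therefore also bounds the error and the number of marked inliers. To our knowledge, this use of the determinant sum is new.

**4) Outliers only enlarge the subspace.** The determinant bound survives the addition of arbitrary directions to the subspace. Hence we only need to count the selected outliers, and the cap does that.

### 1.3. Notations

Logarithms are natural, and $F=\|A_{\rm in}\|_F^2$. For an index set $J$, the matrix $A_J$ consists of the columns $A_i$ with $i\in J$. If $V$ has orthonormal columns, then $\Pi_V^\perp=I-VV^T$. Empty products and empty determinants equal one. We use the identities

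$$
\det(A_J^TA_J)=\prod_{i\in J}\mathrm{dist}\big(A_i,\ \mathrm{span}\{A_j:j\in J,\ j<i\}\big)^2 \tag{1}
$$

and, for any square matrix $G$,

$$
\det(I+G)=\sum_J\det(G_{J,J}). \tag{2}
$$

The first is Gram–Schmidt orthogonalization. The second, whose sum runs over all principal submatrices, follows from linearity of the determinant in each column.

### 1.4. Roadmap

Section 2 gives the algorithms. Section 3.1 contains the entire proof of Theorem 1, and Section 3.2 proves Theorem 2. Section 4 concludes. Appendix A treats arbitrary $\xi$.

## 2. Main Algorithms

### 2.1. Logarithmic approximation

---

**Algorithm 1** Online ORPCA by Capped Residual Sampling

**Require:** a scale $\lambda>0$ and a cap $q\in(0,1]$.

Start with $V$ and $M$ empty. For each arriving $A_i$:

1. Set $s_i=\|\Pi_V^\perp A_i\|^2/\lambda$ and $p_i=\min\{s_i,q\}$. Draw an independent uniform $u_i\in[0,1)$.
2. If $u_i<p_i$, *select* $A_i$: append $\Pi_V^\perp A_i/\|\Pi_V^\perp A_i\|$ to $V$.
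3. If $A_i$ was not selected and $s_i>q$, add $i$ to $M$. Otherwise output $Y_i=V^TA_i$.

---

For Theorem 1 we take

$$
\lambda=\frac{e\xi}{k},\qquad q=\frac{k}{\max\{k,z\}}. \tag{3}
$$

Let $r$ be the final number of columns of $V$. Coordinates of $Y_i$ that are not yet in use at time $i$ are zero. Each point takes $O(d(r+1))$ operations.

If the output length must be announced in advance, pad with zeros to length $\min\{d,\lfloor B\rfloor\}$. This requires $L$, as does the padding in Zhu & Shen (2022). When $r\le B$, padding does not affect the error, because $\Phi$ can be completed by further orthonormal columns.

### 2.2. Constant approximation

For Theorem 2 we run Algorithm 1 with

$$
m=\frac2\epsilon\Big(kL+k\log\frac2\epsilon+\log\frac2\delta\Big),\qquad
\lambda=\frac\xi m,\qquad q=\frac{2m}{\max\{2m,\eta z\}}. \tag{4}
$$

### 2.3. Removing the dependence on ξ

If $\xi$ may be smaller than $\mathrm{OPT}_k$, we use doubling, following Bhaskara et al. (2019a) and Zhu & Shen (2022). As in the latter work, the algorithm is given a budget that depends on $L$ and $\delta$.

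---

**Algorithm 2** Online ORPCA with an Arbitrary Initial Guess

Run Algorithm 1 from the parameters (3), with a counter $X=0$. After each point:

1. Increase $X$ by $1$ if the point was selected, and by $p_i$ otherwise.
2. If $X>B+k$, double $\lambda$ and reset $X$ to $0$. Keep $V$ and $M$.

---

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\xi>0$ be arbitrary. Put $\xi^*=\max\{\xi,\mathrm{OPT}_k\}$ and $g=1+\lceil\log_2(\xi^*/\xi)\rceil$. With probability at least $1-\delta$, Algorithm 2 satisfies*

$$
\mathrm{err}\le\frac{8e\,\xi^*B}{k},\qquad r\le2gB,\qquad |M|\le\frac{2gzB}{k}.
$$

Since $\mathrm{OPT}_k\le F$, we have $g=O(L)$. For constant $\delta$, the bounds are thus $O(\xi^*L)$, $O(kL^2)$ and $O(zL^2)$. One cannot replace $\xi^*$ by the initial guess: for $A=I_n$, $z=0$ and $k=\xi=1$, every $r$-dimensional embedding has error at least $n-r$.

## 3. Performance Guarantee

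### 3.1. Logarithmic approximation

Consider a run of Algorithm 1 with any $\lambda$ and $q$, and let

$$
R=\sum_{i\in\mathcal I,\ A_i\text{ not selected}}p_i .
$$

Take $\Phi$ to be the final $V$. Then $\Phi Y_i$ is the projection of $A_i$ onto the subspace held just after step $i$. A selected inlier has error zero, and an inlier that is neither selected nor marked has error $\lambda s_i=\lambda p_i$. Each marked inlier contributes $q$ to $R$. Finally, if $q=1$, every point with $s_i>q$ is selected. Therefore

$$
\mathrm{err}\le\lambda R,\qquad |M|\le z+\frac Rq,\qquad M=\emptyset\ \text{ if } q=1. \tag{5}
$$

It remains to bound $r$ and $R$.

**Lemma 4.** *For every $t\ge1$,*

$$
\mathbb E\big[t^{\,r}e^{R}\big]\le e^{(t-1)qz}\,\det\Big(I+\frac t\lambda A_{\rm in}^TA_{\rm in}\Big).
$$

*Proof.* Condition on the numbers $u_i$ drawn for the outliers, and let $N$ count those below $q$. At most $N$ outliers are selected. The whole run is now determined by the set $J\subseteq\mathcal I$ of selected inliers. Write $p_i(J)$ and $R(J)$ for the values in that run. Each possible $J$ has conditional probability

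$$
P(J)=\prod_{i\in J}p_i(J)\prod_{i\in\mathcal I\setminus J}\big(1-p_i(J)\big)\ \le\ e^{-R(J)}\prod_{i\in J}p_i(J).
$$

When $A_i$ arrives, the span of $V$ contains every $A_j$ with $j\in J$ and $j<i$. So for $i\in J$, the number $\lambda p_i(J)$ is at most the factor with index $i$ in (1). This gives

$$
P(J)\,e^{R(J)}\le\lambda^{-|J|}\det(A_J^TA_J).
$$

Since $r\le N+|J|$, identity (2) bounds the conditional expectation of $t^re^R$ by

$$
t^N\sum_{J\subseteq\mathcal I}\Big(\frac t\lambda\Big)^{|J|}\det(A_J^TA_J)
=t^N\det\Big(I+\frac t\lambda A_{\rm in}^TA_{\rm in}\Big).
$$

Finally, $N$ is binomial with at most $z$ trials and success probability $q$, so $\mathbb E\,t^N\le(1+(t-1)q)^z\le e^{(t-1)qz}$. ∎

*Proof of Theorem 1.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A_{\rm in}$, extended by zeros. The logarithm of the determinant in Lemma 4 is $\sum_j\log(1+t\sigma_j^2/\lambda)$. By concavity, the first $k$ terms sum to at most $k\log(1+\frac{tF}{k\lambda})$. By $\log(1+x)\le x$, the others sum to at most $t\,\mathrm{OPT}_k/\lambda$. So for any $\lambda$, $q$ and $t\ge1$, Markov's inequality gives, with probability at least $1-\delta$,

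$$
r\log t+R\ \le\ k\log\Big(1+\frac{tF}{k\lambda}\Big)+\frac{t\,\mathrm{OPT}_k}{\lambda}+(t-1)qz+\log\frac1\delta . \tag{6}
$$

Take $t=e$ and the parameters (3). Since $\mathrm{OPT}_k\le\xi$, $qz\le k$ and $L\ge1$,

$$
r+R\le kL+k+(e-1)k+\log\frac1\delta\le B .
$$

Either $q=1$ or $q=k/z$, so (5) gives the stated bounds on $\mathrm{err}$ and $|M|$. ∎

### 3.2. Constant approximation

*Proof of Theorem 2.* Use the parameters (4). We have $m\ge2k$ and $\log\frac mk\le\log\frac2\epsilon+\frac{\epsilon m}{2k}$. Hence

$$
k\log\Big(1+\frac{F}{k\lambda}\Big)+\log\frac2\delta\ \le\ kL+k\log\frac mk+\log\frac2\delta\ \le\ \epsilon m .
$$

Apply (6) with $t=1$ and with $t=e$, each with failure probability $\delta/2$. Since $qz\le2m/\eta$, with probability at least $1-\delta$ we have both

$$
R\le\epsilon m+\frac{\mathrm{OPT}_k}{\lambda}\le2m,
\qquad
r\le k+\epsilon m+em+\frac{2(e-1)m}{\eta}\le\frac{8m}{\eta}.
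$$

By (5), $\mathrm{err}\le\mathrm{OPT}_k+\epsilon\xi$. Either $q=1$ or $q=2m/(\eta z)$, so (5) also gives $|M|\le(1+\eta)z$. This proves the one-pass statement. The argument remains valid when $L$ is replaced throughout by any larger number.

If $L$ is not given, use the first pass to find the $z$ longest columns (all columns if $n\le z$) and the total squared length $F'$ of the others. There are at most $z$ outliers, so $F'\le F$. In the second pass, mark those longest columns. Run the one-pass algorithm on the rest, with $\log(e+F'/\xi)\le L$ in place of $L$. The remaining inliers have total squared length at most $F'$ and rank-$k$ error at most $\mathrm{OPT}_k$, so the one-pass statement applies. ∎

## 4. Conclusion and Future Work

The guarantees of Zhu & Shen (2022) follow from one moment bound for capped residual sampling. They asked whether the logarithmic losses in the number of marked points and in the dimension can be reduced. Theorem 2 brings the first down to a factor $1+\eta$ when $\xi\ge\mathrm{OPT}_k$ and $L$ are given. We leave open the best trade-off between $r$, $\epsilon$ and $\eta$. Their question about $\ell_p$ errors also remains, since identity (1) is Euclidean.

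## A. Omitted Proofs for an Arbitrary Initial Guess

*Proof of Theorem 3.* Let epoch $j\ge0$ be the part of the stream processed with $\lambda_j=e2^j\xi/k$. Each point increases $X$ by at most one, so $X\le B+k+1\le2B$ in every epoch. By the reasoning that gave (5), epoch $j$ adds at most $2B$ columns and marks at most $2zB/k$ points. The total error of its unmarked points, outliers included, is at most $2B\lambda_j$. If there are at most $g$ epochs, summing these bounds proves the theorem, because $\sum_{j<g}2^j\xi\le4\xi^*$.

Suppose that epoch $g-1$ is reached, and condition on the run up to its start. The current guess $2^{g-1}\xi$ is at least $\mathrm{OPT}_k$ and at least $\xi$. Passing to the remaining suffix of the stream increases neither $F$, nor $\mathrm{OPT}_k$, nor the number of outliers. Lemma 4 holds from any initial $V$, with $r$ counting the new columns, since its proof uses only that the span of $V$ contains the inliers selected earlier.

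Now run Algorithm 1 on the whole suffix with $\lambda_{g-1}$ fixed, from the current $V$ and with the same numbers $u_i$. By the proof of Theorem 1, this run has $r+R\le B$ with probability at least $1-\delta$. Unselected outliers add at most $qz\le k$ to the counter. On this event $X$ never exceeds $B+k$, so Algorithm 2 agrees with this run and starts no further epoch. ∎

**Remark 5 (two passes with arbitrary $\xi$).** The two-pass guarantee also extends to arbitrary $\xi$, by enlarging the rank and shrinking $\epsilon$ as in Zhu & Shen (2022, Section 2.3). Let $L_\delta=L+\log(1/\delta)$.

Run Algorithm 2 in the first pass. Record its dimension $r_1$ and the total error $E$ of all its unmarked points. By the proof above, with probability at least $1-\delta$ we have $r_1=O(kL_\delta^2)$ and $E\le32eL_\delta\xi^*$.

In the second pass, keep the marks and apply the one-pass algorithm of Theorem 2 to the other points, with

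$$
k'=\max\{k,r_1\},\qquad \xi'=\max\{\xi,E\},\qquad \epsilon'=\frac{\epsilon}{32eL_\delta},\qquad \eta=1 .
$$

The remaining inliers have rank-$k'$ error at most $\min\{E,\mathrm{OPT}_k\}\le\xi'$, and $L$ is still a valid upper bound on the logarithm. So with probability at least $1-2\delta$, the error is at most $\mathrm{OPT}_k+\epsilon\xi^*$, the dimension is $O(kL_\delta^4/\epsilon^2)$, and $O(zL_\delta^2)$ points are marked.
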